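# Emission Gaps and Coalition Stability under Warming: Sharp Conditions for Heterogeneous Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Cui, Duan and Zhu prove that warming widens the emission gap between members and non-members of a climate coalition when regions are identical, membership carries no connection benefit, and tipping has already occurred. We generalize this result for the linear Markov equilibrium of their game and extend it from emissions to membership. With heterogeneous regions, connection and no pending tipping event, the gap between a region's emissions outside and inside a coalition widens whenever its connection-adjusted damage share is at most $\sqrt3-1$. If every member's share is at most $1/3$, the coalition's stability gap is strictly concave in temperature, so the coalition can be sustained only on a bounded interval. Both constants are optimal. For identical regions with connection rates at most one, we allow any finite sequence of tipping events with constant hazards. In each regime, wherever damages are increasing, warming cannot enlarge the largest stable coalition, except possibly from no coalition to a pair.

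---

A climate agreement must retain its members while the climate changes. Warming raises the value of joint abatement, but it also raises the value of letting others abate. Whether cooperation survives depends on which of the two grows faster.

The static theory explains why stable coalitions tend to be small (Carraro and Siniscalco, 1993; Barrett, 1994) and how asymmetry and transfers can enlarge them (Pavlova and de Zeeuw, 2013; Finus and McGinty, 2019). With a stock pollutant and identical countries, Rubio and Casino (2005) find by simulation that only a pair is stable. Rubio and Ulph (2007) and Wagener and de Zeeuw (2011) study how membership responds to the stock. Grabisch et al. (2026) survey this literature and model entry and exit with a static emission game.

The closest work is Cai, Cui, Duan and Zhu (2025), henceforth CCDZ, whose model we use. Their Theorem 1 shows that two emission gaps increase with temperature. One is between a non-member and a member. The other is between the same region outside and inside the coalition. The theorem assumes identical regions, no connection benefit and the post-tipping regime. Their finding that stable coalitions shrink is numerical, and it comes from a model with heterogeneous regions and positive connection.

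We give analytical results on both margins. The main device for heterogeneous regions is a bound on a departing member's behavior by a two-player game, in which all other regions enter through a single number. The findings fall under three headings.

*Emissions with heterogeneous regions.* Suppose no tipping event is pending. We give the exact condition under which the gap between a non-member and a member widens at every discount rate. The gap between staying out and joining widens if the region's connection-adjusted damage share is at most $\sqrt3-1$, and this constant is optimal.

*Membership with heterogeneous regions.* Again suppose no tipping event is pending. If no member's share exceeds $1/3$, the temperatures at which transfers can hold the coalition together form a bounded interval, possibly empty. This constant is also optimal. Under further explicit conditions, which the calibrated grand coalition of CCDZ satisfies, the stability gap falls strictly with temperature.

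*Identical regions before and after tipping.* With connection rates at most one and constant hazards, both emission gaps widen in every regime. Wherever damages are increasing, warming strictly lowers the gain from belonging to any coalition of three or more. After the last tipping event, a higher tipping damage does the same.

We do not treat the pre-tipping regime under the temperature-dependent hazard of CCDZ, where the game is no longer linear-quadratic.

Section I sets out the model and states the theorems. Section II applies them to the CCDZ calibration, and Section III concludes. Proofs are in the appendices.

## I. Model

### A. Assumptions

**Benefits, damages and temperature.** There are $n$ regions with discount rate $r>0$. Region $i$ emits $q_i\in\mathbb R$, and

$$\pi_i(q_i)=\alpha_iq_i-\tfrac12\beta_iq_i^2,\qquad D_i(T)=\tfrac12\rho_iT^2+\eta_iT,\qquad \dot T=\lambda\sum_iq_i ,$$

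where $\alpha_i,\beta_i,\rho_i,\lambda>0$ and $\eta_i\in\mathbb R$. As in CCDZ, emissions are not constrained in sign.

**Coalition and connection.** A coalition $S$ with $m\ge2$ members maximizes their joint payoff, and each non-member maximizes its own. Members receive $(1+\tau_S)\pi_i$. The connection rate $\tau_S\ge0$ is zero for singletons and does not fall when members are added. The rule used by CCDZ has both properties. We write $S-i$ for $S\setminus\{i\}$.

**Tipping.** The climate passes through a finite sequence of regimes. In each regime damages are $\kappa D_i$ for some $\kappa>0$, and the next regime arrives at a constant hazard $h\ge0$. The last regime, which we call *final*, has $h=0$ and $\kappa=1+\ell$. Final regimes include the States "notip" ($\ell=0$) and "tipped" of CCDZ.

### B. Decisions under a Given Coalition

The *players* are the coalition and the individual non-members. For a player $K$, let $\rho_K$ and $D_K$ denote sums over its regions, and define

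$$g_K=\frac{\lambda^2}{1+\tau_K}\sum_{i\in K}\frac1{\beta_i},\qquad c_K=g_K\rho_K .$$

We call $c_K$ the player's *weight*. Member $i$ of $S$ has an abatement share and a connection-adjusted damage share,

$$x_i=\frac{1/\beta_i}{\sum_{k\in S}1/\beta_k},\qquad y_i=(1+\tau_S)\frac{\rho_i}{\rho_S}.$$

**Proposition 1.** *For every coalition, the Hamilton–Jacobi–Bellman (HJB) system has exactly one solution whose value functions are quadratic and strictly concave in every regime. The associated emission strategies are affine in $T$.*

*Proof.* See Appendix A.1. For final regimes this is due to CCDZ.

All our results concern this linear Markov equilibrium. We write $q_i(T;S)$ for emissions, $V(T;S)$ for the coalition's value and $W_j(T;S)$ for a non-member's value.

### C. Payment Transfer and Coalition Stability

Following d'Aspremont et al. (1983), a coalition is stable if no member gains by leaving and no outsider gains by joining. As in CCDZ, each option is valued with the resulting coalition held fixed. The *stability gap* is

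$$\Psi(T;S)=V(T;S)-\sum_{i\in S}W_i(T;S-i).$$

Some division of $V$ deters every exit if and only if $\Psi\ge0$, and we then call $S$ *sustainable*. This is the potential internal stability of Eyckmans and Finus (2004). It is necessary for stability under both the Shapley rule and the no-transfer rule of CCDZ.

With identical regions we take $\tau_S=\tau_m$. Both rules then divide $V$ equally, and the gain from membership is $\Phi_m(T)=\Psi(T;S)/m$. Let $m^*(T)$ be the largest $m\ge2$ with $\Phi_m(T)\ge0$, or $1$ if there is none. No outsider gains by joining a coalition of that size, so $m^*$ is the size of the largest stable coalition.

### D. Coalition Dynamics

We begin with the emission margin.

**Theorem 1.** *Consider heterogeneous regions in a final regime, and let $i\in S$.*

1. *Let $j\notin S$. If*
$$\frac{\rho_S}{(1+\tau_S)\beta_i}\ge\frac{\rho_j}{\beta_j},$$
*then $q_j(T;S)-q_i(T;S)$ is strictly increasing in $T$. If this inequality fails, the gap is strictly decreasing for all sufficiently large $r$.*
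2. *If $y_i\le\sqrt3-1$, then $q_i(T;S-i)-q_i(T;S)$ is strictly increasing in $T$. For every $y\in(\sqrt3-1,1)$ there is an economy without connection in which $y_i=y$ and this gap is strictly decreasing.*

*Proof.* See Appendix B.1.

For identical regions without connection, the two hypotheses read $m\ge1$ and $1/m\le\sqrt3-1$. Theorem 1 therefore contains Theorem 1 of CCDZ. Part 2 places no restriction on benefit parameters, the discount rate or the non-members.

A wider emission gap does not by itself make exit more attractive, because an exit also raises the leaver's damages. The next theorem compares payoffs directly.

**Theorem 2.** *Consider heterogeneous regions in a final regime.*

1. *If $y_i\le1/3$ for every $i\in S$, then $\Psi(\cdot\,;S)$ is a strictly concave quadratic. Hence $S$ is sustainable on a compact, possibly empty, interval of temperatures. The statement is false for any constant larger than $1/3$, even without connection.*
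2. *Suppose instead that every $i\in S$ satisfies $x_i\le1/2$ and*
$$c_{S-i}+2c_i\le c_S\le2c_{S-i}.\tag{1}$$
*Suppose also that at $T_0$ global emissions under $S$ are positive, $D_k'\ge0$ for every region $k$, and $D_i'\le D_S'/2$ for every member $i$. Then $\Psi(\cdot\,;S)$ is strictly concave, and it is strictly decreasing on $[T_0,\infty)$.*

*Proof.* See Appendix B.2.

Under part 1, a coalition that warming has made unsustainable never becomes sustainable again at a higher temperature. Without connection, condition (1) reduces to $(1-x_i)(1-y_i)\ge1/2$: no single exit removes more than half of the coalition's weight.

With identical regions we can also treat the regimes before tipping and follow the stable coalition itself.

**Theorem 3.** *Consider identical regions with $\tau_m\le1$ for all $m$, and any finite sequence of regimes with constant hazards. Let $T_{\min}=-\eta/\rho$, the temperature above which damages are increasing.*

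1. *In every regime and for every $m\ge2$, both emission gaps of Theorem 1 are strictly increasing in $T$.*
2. *In every regime and for every $m\ge3$, $\Phi_m$ is strictly decreasing on $[T_{\min},\infty)$ and tends to $-\infty$. Hence $\max\{m^*(T),2\}$ is nonincreasing on this range and eventually equals $2$.*
3. *In the final regime, for $m\ge3$ and $T\ge T_{\min}$, $\Phi_m(T)$ is strictly decreasing in $\ell$, and $\Phi_m(T)<\tau_m\alpha^2/(2r\beta)$.*

*Proof.* See Appendix B.3.

Part 3 shows why the extension to positive connection matters. When $\tau=0$, as in Theorem 1 of CCDZ, no coalition of three or more is stable at any $T\ge T_{\min}$ in the final regime. This proves, for a stock that does not decay, the bound that Rubio and Casino (2005) found by simulation. With $\tau_n>0$ and small $\rho$, formula (B8) shows that the grand coalition is stable at $T_{\min}$, so the decline in part 2 does occur.

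## II. Results

### A. Parametrization

We use the twelve-region benchmark in Appendix C of CCDZ, with $r=0.03$, $\lambda=0.0021$, $\ell\in\{0,1\}$, $\tau_S\le0.006$ and $T_0=1.48$. Their table gives $\sum1/\beta_i\approx0.7645$ and $\sum\rho_i=3.526$. The largest $\rho_i$ are $0.662$ (China), $0.593$, $0.452$ and $0.446$ (Other Asia). All statements in this section concern final regimes.

### B. Stable Coalitions and Emission Gaps

A coalition of nine or more regions has $\rho_S\ge2.035$ if it contains China and $\rho_S\ge1.819$ otherwise. In both cases every $y_i$ is below $0.329$. Theorems 1(2) and 2(1) therefore apply to all such coalitions.

In the grand coalition, $0.017\le x_i\le0.364$ and $\rho_i/\rho_S\le0.188$. Hence

$$\frac{c_{S-i}}{c_S}\ge0.636\times0.812>\frac12,\qquad\frac{c_{S-i}+2c_i}{c_S}\le1.006\,\bigl[1-x_i(1-3\times0.188)\bigr]<1 .$$

At $T_0$ all marginal damages are positive, and none exceeds one fifth of the total. Global emissions are positive by (A4), since $\Lambda>0.025$ and $\kappa g_SD_S'/r<0.001$. By Theorem 2(2), the grand coalition's stability gap falls strictly from $1.48^\circ$C onward.

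The condition in Theorem 1(1) matters in this calibration. Let Japan ($\beta_i=72.75$) be a member and Other Asia ($\beta_j=9.39$) a non-member. Then $\rho_S/\beta_i<0.0424$ and $\rho_j/\beta_j>0.0474$. In the notation of Appendix A, $\delta_j/\delta_S<1+\kappa c_S/r^2<1.03$. By (B1), the emission gap between these two regions narrows with warming.

## III. Conclusions

The channel identified by CCDZ extends to heterogeneous regions and to membership, provided damages are not too concentrated. When no tipping event is pending, the optimal bounds on damage shares are $\sqrt3-1$ for the emission gap and $1/3$ for concavity of the stability gap. With identical regions and constant hazards, warming erodes coalitions of three or more both before and after tipping, wherever damages are increasing.

Two questions remain open. One is the pre-tipping regime with a temperature-dependent hazard. The other is which heterogeneous member leaves first under a given sharing rule, since Theorem 2 concerns only the total available to deter exits.

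## Appendix A: Analytical Characterization

A hat marks the equilibrium under $S-i$, and a superscript $+$ marks the next regime.

### 1. Proof of Proposition 1

The reduction to one scalar equation follows CCDZ (Appendix A.2); see also Engwerda (2005). Write the value of player $K$ as

$$(1+\tau_K)\sum_{i\in K}\frac{\alpha_i^2}{2r\beta_i}-C_K(T),$$

and let $p_K=C_K'$. The first-order condition is $q_i=\alpha_i/\beta_i-\lambda p_K/((1+\tau_K)\beta_i)$. With $\Lambda=\lambda\sum_i\alpha_i/\beta_i$, temperature moves at the rate $f=\Lambda-\sum_Kg_Kp_K$. The HJB equation becomes

$$(r+h)C_K=\kappa D_K+hC_K^++\tfrac12g_Kp_K^2+p_Kf.\tag{A1}$$

For strictly convex quadratic $C_K$, put $p_K'=\rho_K\theta_K$ and define

$$s_K=c_K\theta_K>0,\qquad\sigma=\sum_Ks_K,\qquad M=\frac{r+h}2+\sigma,$$
$$\delta_K=2M-s_K,\qquad\epsilon_K=r+h+\sigma-s_K,\qquad N=1+\sum_K\frac{s_K}{\epsilon_K}.$$

Differentiating (A1) once and twice gives

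$$\epsilon_Kp_K=\kappa D_K'+hp_K^++p_K'f,\qquad\delta_K\theta_K=\kappa+h\theta_K^+.\tag{A2}$$

Let $\tilde c_K=\kappa c_K+hs_K^+$ and $\phi(M,c)=M-\sqrt{M^2-c}$. The second equation says $s_K(2M-s_K)=\tilde c_K$. Since $s_K<M$,

$$s_K=\phi(M,\tilde c_K),\qquad M-\frac{r+h}2-\sum_K\phi(M,\tilde c_K)=0.\tag{A3}$$

The function $\phi$ is decreasing in $M$. It is increasing and convex in $c$ and vanishes at $c=0$, so it is superadditive in $c$.

The left side of the last equation is strictly increasing on $[\max_K\sqrt{\tilde c_K},\infty)$. It is negative at the left endpoint and unbounded above, so it has a unique root. Multiplying the first equation of (A2) by $g_K/\epsilon_K$ and summing gives

$$Nf=\Lambda-\sum_K\frac{g_K(\kappa D_K'+hp_K^+)}{\epsilon_K}.\tag{A4}$$

This determines $f$, then $p_K$ by (A2), and then $C_K$ by (A1). Backward induction over the regimes completes the proof. ∎

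We will use that a member's emissions have slope $-x_is_S/\lambda$, while a non-member's have slope $-s_j/\lambda$.

### 2. Reduction to Two Players

Consider a final regime. Absorbing $\kappa$ into the $D_i$ changes no hypothesis of Theorem 1 or 2, so take $\kappa=1$. Let

$$a=s_S/\delta_S\in(0,1).$$

This number is the same for all members. Fix $i\in S$, write $x=x_i$ and $y=y_i$, and assume $y<1$. For $Y>0$ define

$$Z(Y)=\frac12\Big[1-xY+\frac{y/Y-1}{a}\Big],\qquad\Gamma(Y)=Z(Y)\big[1+a\big(Z(Y)+2xY-1\big)\big].$$

Expanding the product gives

$$4a\,\Gamma(Y)=(y/Y)^2+2axy-(1-a+axY)(1-a+3axY).\tag{A5}$$

Thus both $Z$ and $\Gamma$ are strictly decreasing.

**Lemma 1.** *There is a unique $Y_i>0$ with $\Gamma(Y_i)=(1-x)(1-y)$. It satisfies $Z(Y_i)>0$ and $\hat s_i\le xY_is_S$. Equality holds if there are no non-members and no connection.*

*Proof.* The definitions give $c_i=xy\,c_S$. Since $0\le\tau_{S-i}\le\tau_S$, we also have $c_{S-i}\ge c^\circ:=(1-x)(1-y)c_S$.

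Let $b=r+2\sum_{j\notin S}s_j$, so that $\delta_S=b+s_S$ and $M=b/2+s_S$. Let $M^\circ$ solve (A3) for a two-player game with discount rate $b$ and weights $c_i,c^\circ$. Since $c_i+c^\circ\le c_S$, superadditivity gives $b/2+\phi(M,c_i)+\phi(M,c^\circ)\le M$. Hence $M^\circ\le M$.

If $\hat M<M^\circ$, then

$$\hat M=\frac r2+\sum_{j\notin S}\phi(\hat M,c_j)+\phi(\hat M,c_i)+\phi(\hat M,c_{S-i})\ge\frac b2+\phi(M^\circ,c_i)+\phi(M^\circ,c^\circ)=M^\circ,$$

a contradiction. So $\hat M\ge M^\circ$, and $\hat s_i\le\phi(M^\circ,c_i)$.

Write the two slopes of the auxiliary game as $xYs_S$ and $Zs_S$, with $Y,Z>0$. Dividing its Riccati equations by $c_S=s_S\delta_S$ gives

$$Y[1+a(xY+2Z-1)]=y,\qquad Z[1+a(Z+2xY-1)]=(1-x)(1-y).\tag{A6}$$

These say that $Z=Z(Y)$ and $\Gamma(Y)=(1-x)(1-y)$. Without non-members or connection, the auxiliary game is the actual game under $S-i$. ∎

### 3. A Linear Bound

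Let $P(\gamma)=(1-\gamma)(4+9\gamma)/12$, whose maximum is $169/432$. Since $P(0)>0$ and $P(2/5)<2/5$, we can fix $\gamma\in(0,2/5)$ with $\gamma=aP(\gamma)$. It depends only on $a$. Write $P=P(\gamma)$.

**Lemma 2.** *If $y\le1/3$, then $Y_i<Y_0:=(1-\gamma)y+\gamma x$.*

*Proof.* Put $Z_0=Z(Y_0)$, so that

$$2Z_0=1-xY_0+P\,\frac{y-x}{Y_0}.$$

If $Z_0\le0$, the claim follows from $Z(Y_i)>0$. Otherwise we must show $\Gamma(Y_0)<(1-x)(1-y)$.

Hold $a$ and $x$ fixed and let $y$ vary in $(0,1/3]$. Then $Y_0\le(1+2\gamma)/3<1$ and $P\ge(1-\gamma)(1+2\gamma)/3$. It follows that

$$\partial_y(2Z_0)=x\big[P/Y_0^2-(1-\gamma)\big]>0 .$$

Raising $y$ therefore raises $Y_0$, $Z_0$ and $\Gamma(Y_0)$, and it lowers $(1-x)(1-y)$. So it suffices to treat $y=1/3$.

Let $z=3Y_0=1+\gamma(3x-1)$. Direct expansion gives

$$Z_0=\frac23(1-x)+\frac{1-z}{6z}\Big[(1-x)(3-3\gamma-z)+\frac{1-\gamma}4\Big].\tag{A7}$$

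Here $1-\gamma<z<1+2\gamma$, so $0<3-3\gamma-z<2z$.

*Case $x\le1/3$.* We have $0\le1-z\le\gamma(1-x)$. By (A7), $Z_0\le\frac23(1-x)(1+\mu)$ with $\mu=9\gamma/16$. Also $2xY_0\le2x/3$, so $Z_0+2xY_0\le\frac23(1+\mu)$. Hence

$$\frac{\Gamma(Y_0)}{\frac23(1-x)}\le1+\mu-\frac a3(1+\mu)(1-2\mu).$$

Now $\mu=\frac9{16}Pa<0.221a$, and therefore $(1+\mu)(1-2\mu)/3>0.224$. The right side is less than $1$.

*Case $x>1/3$.* Now $z>1$, so (A7) gives $Z_0<\frac23(1-x)$. Consequently

$$Z_0+2xY_0-1<\xi:=\tfrac13\big[2\gamma x(3x-1)-1\big].$$

If $\xi\le0$, then $\Gamma(Y_0)<Z_0$ and we are done.

If $\xi>0$, then $\gamma>1/4$. Since $\gamma<2/5$, we also have $\xi<(6x-5)(2x+1)/15$. So $x>5/6$ and $\xi<(6x-5)/5$. Therefore

$$\Gamma(Y_0)-Z_0<\tfrac2{15}(1-x)(6x-5)\le\tfrac1{180}.$$

On the other hand, $\gamma(1-\gamma)>3/16$ and $(3x-1)/z>15/16$. So (A7) gives

$$\frac23(1-x)-Z_0>\frac{\gamma(1-\gamma)}{24}\cdot\frac{3x-1}z>\frac{15}{2048}>\frac1{180}.$$

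Hence $\Gamma(Y_0)<\frac23(1-x)$. ∎

## Appendix B: Proofs of the Main Theorems

In B.1 and B.2 we again take $\kappa=1$.

### 1. Proof of Theorem 1

*Part 1.* The slope of the gap is

$$\frac1\lambda\Big(\frac{x_ic_S}{\delta_S}-\frac{c_j}{\delta_j}\Big),\tag{B1}$$

and the stated inequality is equivalent to $x_ic_S\ge c_j$. If it holds, then $c_S>c_j$. So $s_S>s_j$ by (A3), whence $\delta_S<\delta_j$ and (B1) is positive.

For the converse, note that $s_K\le c_K/r$. Thus $\delta_S/\delta_j\to1$ as $r\to\infty$. If $x_ic_S<c_j$, then (B1) is negative for large $r$.

*Part 2.* The slope of the gap is $(x_is_S-\hat s_i)/\lambda$. By Lemma 1, it is positive if $Y_i<1$, that is, if $\Gamma(1)<(1-x)(1-y)$. Put $Q=2-2y-y^2$. By (A5),

$$\begin{aligned}4a\big[(1-x)(1-y)-\Gamma(1)\big]={}&(1-a)^2(1-y^2)+2a(1-a)(Q+xy)\\&+a^2\Big[3\Big(x-\frac{2-y}3\Big)^2+\frac43Q\Big].\end{aligned}\tag{B2}$$

If $y\le\sqrt3-1$, then $Q\ge0$ and (B2) is positive.

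If $\sqrt3-1<y<1$, take $n=m=2$, no connection and $x=(2-y)/3$. As $r\to0$, we have $a=s_S/(r+s_S)\to1$, so (B2) tends to $4Q/3<0$. For small $r$, therefore, $Y_i>1$. Lemma 1 holds with equality here, so the gap is strictly decreasing. ∎

### 2. Proof of Theorem 2

*Part 1.* We have $\Psi'=\sum_{i\in S}\hat p_i-p_S$ and $g_i=(1+\tau_S)x_ig_S$. Lemma 1 gives

$$\Psi''=\sum_{i\in S}\frac{\hat s_i}{g_i}-\frac{s_S}{g_S}\le\frac{s_S}{g_S}\Big(\frac{\sum_iY_i}{1+\tau_S}-1\Big).$$

The constant $\gamma$ in Lemma 2 is common to all members. Hence

$$\sum_iY_i<(1-\gamma)(1+\tau_S)+\gamma\le1+\tau_S,$$

and $\Psi''<0$.

For optimality, take $n=m=3$, no connection and equal $\beta_i$. Choose unequal shares $y_i$ as close to $1/3$ as desired. As $r\to\infty$ we have $a\to0$, and (A6) gives $Y_i=y_i+ay_i(y_i-\frac13)+O(a^2)$. Therefore

$$\sum_iY_i=1+a\Big(\sum_iy_i^2-\frac13\Big)+O(a^2)>1$$

for large $r$. Lemma 1 holds with equality, so $\Psi$ is strictly convex. This coalition is sustainable at all sufficiently high temperatures.

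*Part 2.* Fix $i\in S$ and let $j$ range over the regions outside $S$. Write

$$s=s_S,\quad\epsilon=\epsilon_S,\quad u=\hat s_i,\quad v=\hat s_{S-i},\quad w=\sum_j(\hat s_j-s_j),\quad\Delta=M-\hat M=s-u-v-w .$$

*Step 1: slopes.* By (1), $c_{S-i}+c_i\le c_S$ and $c_{S-i}\ge2c_i$. Superadditivity then gives $\Delta\ge0$ and $v\ge2u$. Hence $\hat s_j\ge s_j$ and $\hat\epsilon_{S-i}\le\hat\epsilon_i$. Also $\hat\epsilon_j\le\epsilon_j$, because $\epsilon_j=r/2+\sqrt{M^2-c_j}$.

Suppose $w+v<s/2$. Then $\hat\delta_{S-i}=\delta_S-s+2w+2u+v<\delta_S$. By (1), $v=c_{S-i}/\hat\delta_{S-i}>s/2$, a contradiction. So $w+v\ge s/2$, which yields

$$\hat\delta_i=\delta_S-s+2(w+v)+u>\delta_S,\qquad\hat\epsilon_i=\epsilon+w+v\ge\epsilon+\max\{s/2,\Delta\}.\tag{B3}$$

Since this holds for every member, $\Psi''=\sum_i\rho_i/\hat\delta_i-\rho_S/\delta_S<0$. It remains to prove $\Psi'(T_0)<0$.

*Step 2: the non-members' response.* From $s_j(2M-s_j)=\hat s_j(2\hat M-\hat s_j)$ we obtain

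$$\Delta\hat s_j=(\hat s_j-s_j)\Big(M-\frac{s_j+\hat s_j}2\Big)\ge(\hat s_j-s_j)(\hat M-\hat s_j).$$

Using (B3), $\hat\epsilon_j\le\epsilon_j$ and $\epsilon\ge r$,

$$\frac{\hat\epsilon_i\hat s_j}{\hat\epsilon_j}-\frac{\epsilon s_j}{\epsilon_j}\ge\frac{(\epsilon+\Delta)\hat s_j-\epsilon s_j}{\hat\epsilon_j}\ge(\hat s_j-s_j)\frac{\epsilon+\hat M-\hat s_j}{\hat\epsilon_j}\ge\hat s_j-s_j .$$

Summing over $j$ and using $\hat\epsilon_{S-i}\le\hat\epsilon_i$,

$$\hat\epsilon_i\hat N\ge\epsilon+2(w+v)+\epsilon\sum_j\frac{s_j}{\epsilon_j}\ge\max\{\epsilon N,\;2\hat\epsilon_i-\epsilon\}.\tag{B4}$$

*Step 3: marginal costs at $T_0$.* Since $x_i\le1/2$ and $0\le D_i'\le D_S'/2$,

$$g_{S-i}D_{S-i}'+g_iD_i'\ge g_S\big[(1-x_i)(D_S'-D_i')+x_iD_i'\big]\ge\tfrac12g_SD_S'.$$

Subtract the two versions of (A4). Since $D_j'\ge0$ and $\hat\epsilon_j\le\epsilon_j$, the non-members' terms can be dropped, leaving

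$$\hat N\hat f\le Nf+g_SD_S'\,\frac{2\hat\epsilon_i-\epsilon}{2\epsilon\hat\epsilon_i}.$$

Divide by $\hat\epsilon_i\hat N$ and use $f>0$, (B4) and (B3):

$$\frac{\hat f}{\hat\epsilon_i}\le\frac f\epsilon+\frac{g_SD_S'}{2\epsilon(\epsilon+s/2)} .$$

The right side is positive. By (A2) and (B3),

$$\hat p_i=\frac{D_i'}{\hat\epsilon_i}+\frac{\rho_i}{\hat\delta_i}\frac{\hat f}{\hat\epsilon_i}<\frac{D_i'}{\epsilon+s/2}+\frac{\rho_i}{\delta_S}\Big[\frac f\epsilon+\frac{g_SD_S'}{2\epsilon(\epsilon+s/2)}\Big].$$

Summing over members and using $g_S\rho_S/\delta_S=s$,

$$\sum_{i\in S}\hat p_i<\frac{D_S'}{\epsilon+s/2}\Big(1+\frac s{2\epsilon}\Big)+\frac{\rho_Sf}{\delta_S\epsilon}=\frac{D_S'}\epsilon+\frac{\rho_Sf}{\delta_S\epsilon}=p_S .$$

Thus $\Psi'(T_0)<0$. ∎

### 3. Proof of Theorem 3

Let $c$ be the weight of a single region, so that $c_S=m^2c/(1+\tau_m)\ge mc$. Put $X=T-T_{\min}$. Replacing $D$ by $\rho X^2/2$ leaves $\Phi_m$ and all strategies unchanged. Write

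$$p_K=\rho_K\theta_K(X+\omega_K),\qquad f_0=\Lambda-\sum_Ls_L\omega_L,\qquad\zeta_K=\frac{h\theta_K^+}{\kappa+h\theta_K^+}.$$

Evaluating (A2) at $X=0$ gives

$$\epsilon_K\omega_K=f_0+\delta_K\zeta_K\omega_K^+.\tag{B5}$$

All inductions below run backward from the final regime, in which the terms marked $+$ are absent.

*Step 1: positivity.* By (A4), $Nf_0=\Lambda-\sum_K(h/\epsilon_K)s_K^+\omega_K^+$. This equals $\Lambda$ in the final regime. In earlier regimes it is at least $f_0^+$, because $h<\epsilon_K$. By induction, $f_0>0$ and $\omega_K>0$.

*Step 2: ordering within one equilibrium.* Players with equal weights have equal coefficients. If $c_K>c_L$, then induction and (A3) give $s_K>s_L$, $\delta_K<\delta_L$ and $\epsilon_K<\epsilon_L$. By (A2), $\theta_K>\theta_L$, and likewise $\zeta_K\ge\zeta_L$. Since $\delta_K/\epsilon_K=1+\sigma/\epsilon_K$, equation (B5) gives $\omega_K>\omega_L$.

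Thus the coalition has the largest weight under $S$, and the leaver has the smallest weight under $S-i$.

*Step 3: comparing the two equilibria for $m\ge3$.* Put $E_K=s_K+2\sum_{L\ne K}s_L$, so that $\delta_K=r+h+E_K$. Using $s_L\delta_L=\kappa c_L+hs_L^+$ and Step 2,

$$\begin{aligned}(r+h+E_S)E_S&\le\kappa\big[c_S+2(n-m)c\big]+hE_S^+,\\(r+h+\hat E_i)\hat E_i&>\kappa\big[2c_{S-i}+c+2(n-m)c\big]+h\hat E_i^+.\end{aligned}$$

The second inequality is strict because $c_{S-i}>c$. Moreover,

$$2c_{S-i}+c-c_S\ge\frac{(m-1)(m-3)}{1+\tau_m}\,c\ge0 .$$

By induction, $\hat E_i>E_S$. Hence $\hat\delta_i>\delta_S$, and (A2) gives $\hat\theta_i<\theta_S$ and $\hat\zeta_i\le\zeta_S$.

Adding $\sigma\omega_K$ to both sides of (B5) gives

$$\delta_K\omega_K=\Lambda+\sum_Ls_L(\omega_K-\omega_L)+\delta_K\zeta_K\omega_K^+ .$$

By Step 2, the sum is nonnegative for the coalition and nonpositive for the leaver. So, by induction,

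$$\omega_S\ge\frac\Lambda{\delta_S}+\zeta_S\omega_S^+>\frac\Lambda{\hat\delta_i}+\hat\zeta_i\hat\omega_i^+\ge\hat\omega_i .\tag{B6}$$

*Step 4: parts 1 and 2.* For $m\ge3$,

$$\Phi_m'=\rho\big[\hat\theta_i(X+\hat\omega_i)-\theta_S(X+\omega_S)\big].$$

By Step 3, this is negative for $X\ge0$ and strictly decreasing in $X$. Part 2 follows.

A member's emissions have slope $-c\vartheta/\lambda$, where $\vartheta=m\theta_S/(1+\tau_m)\ge\theta_S$. The first gap widens because $\theta_S>\theta_j$. For $m\ge3$, the second gap widens because $\theta_S>\hat\theta_i$.

For $m=2$, we have $E_S=2c\vartheta+2(n-2)c\theta_j<(2n-1)c\vartheta$. So (A2) gives

$$\vartheta\big[r+h+(2n-1)c\vartheta\big]>\kappa+h\vartheta^+,\qquad\hat\theta_i\big[r+h+(2n-1)c\hat\theta_i\big]=\kappa+h\hat\theta_i^+ .$$

By induction, $\vartheta>\hat\theta_i$. This proves part 1.

*Step 5: part 3.* In the final regime, $\omega_K=\Lambda/\nu_K$, where

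$$\nu_K=\epsilon_KN=\delta_K+\sum_L\frac{s_L(s_L-s_K)}{\epsilon_L}.\tag{B7}$$

Evaluating (A1) at $X=0$ gives the constant term of $C_K$, and hence the cost per region:

$$\frac{C_K}{|K|}=\frac{\kappa\rho}2\Big[\frac{(X+\Lambda/\nu_K)^2}{\delta_K}+\frac{\Lambda^2}{r\nu_K^2}\Big].\tag{B8}$$

We have $\Phi_m=\tau_m\alpha^2/(2r\beta)-(C_S/m-\hat C_i)$. Step 3 gives $\delta_S<\hat\delta_i$ and $\nu_S<\hat\nu_i$, so $C_S/m>\hat C_i$ for $X\ge0$. This proves the upper bound on $\Phi_m$.

For monotonicity in $\ell$, consider the game with multiplier $1$ as a function of its discount rate, and define

$$F_1=\frac1\delta,\qquad F_2=\frac1{\delta\nu},\qquad F_3=\frac{1+r/\delta}{\nu^2}.$$

By the homogeneity of (A3), the cost (B8) equals

$$\frac\rho2\Big[\sqrt\kappa\,X^2F_1+2\Lambda XF_2+\frac{\Lambda^2}rF_3\Big],$$

with each $F_k$ evaluated at the discount rate $r/\sqrt\kappa$. Each $F_k$ is larger for the coalition than for the leaver. It therefore suffices to show that each of the three differences is strictly decreasing in the discount rate.

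Put $e_K=\sqrt{M^2-c_K}$, so that $\delta_K=M+e_K$. Differentiating (A3) shows that $M$ increases with $r$ and that

$$\partial_r\log\delta_K=\Big[2e_K+2\sum_Ls_L\frac{e_K}{e_L}\Big]^{-1}.$$

The coalition has the smallest $e_K$ in its game, and the leaver has the largest in its game. Also $2e_K+2\sigma=2\delta_K-r$. So this derivative is at least $1/(2\delta_K-r)$ for the coalition and at most $1/(2\delta_K-r)$ for the leaver.

The quantities $s_L$, $1/\epsilon_L$, $1/\delta_K$ and $|s_L-s_K|=|c_L-c_K|/(e_L+e_K)$ are all nonincreasing in $r$. By (B7), $\nu_K/\delta_K$ is therefore nondecreasing for the coalition and nonincreasing for the leaver. Hence $\partial_r\log\nu_K$ obeys the same two bounds. Now

$$-F_1'=\frac{\partial_r\log\delta}\delta,\qquad-F_2'=\frac{\partial_r\log\delta+\partial_r\log\nu}{\delta\nu},\qquad-F_3'=\frac{r\,\partial_r\log\delta+2(\delta+r)\,\partial_r\log\nu-1}{\delta\nu^2}.$$

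For the coalition these are at least, and for the leaver at most,

$$\frac1{\delta(2\delta-r)},\qquad\frac2{\delta\nu(2\delta-r)},\qquad\frac{4r}{\delta\nu^2(2\delta-r)},$$

respectively. Each bound is strictly larger at $(\delta_S,\nu_S)$ than at $(\hat\delta_i,\hat\nu_i)$. So all three differences are strictly decreasing in the discount rate, and $\Phi_m$ is strictly decreasing in $\kappa=1+\ell$. ∎
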